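# Optimal multi-line reinsurance under risk, uncertainty and moral hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer with several lines buys one treaty, which may depend on all the line losses. To limit moral hazard, it must retain at least a fraction $H_i<1$ of each additional unit of loss on line $i$. When these floors differ, treaties on total claims need not be optimal. We identify the rule that replaces Borch's mutuality principle, assuming that the joint density is a product of log-concave factors and a function of total claims, with mild regularity and integrability.

There are three results. First, every feasible treaty can be improved for both parties, in convex order, by one whose marginal retentions are ranked like the floors and are no further apart than the floors. Second, suppose that the risk measure and the premium are law invariant, convex and continuous on $L^1$, and satisfy a no-tie condition. Then some optimal retention $r$ obeys the water-filling rule $\partial_i r=\max\{H_i,\eta\}$, with a single function $\eta$ for all lines. This covers the robust Conditional Value at Risk with constant, possibly different, ambiguity levels and generic parameters. Third, for three or more lines and a smooth positive density, our assumption on the density is necessary for either result. An explicit example shows that with two lines no bang-bang treaty need be optimal.

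**Key words.** Optimal reinsurance, ambiguity, moral hazard, mutuality principle, convex order, water-filling.

**A.M.S. classification.** 91G05, 60E15, 90C25. **JEL classification.** G22.

## 1. Introduction

The mutuality principle of Borch (1962) says that efficient risk sharing depends only on the total loss. Together with the stop-loss theorem of Arrow (1963), it explains why optimal reinsurance is usually studied with one variable. Wilson (1968) computed the slope of the efficient sharing rule. Landsberger and Meilijson (1994) and Ludkovski and Rüschendorf (2008) gave the principle a preference-free form, the comonotone improvement theorem.

The resulting contracts may leave the insurer with no reason to verify claims. Balbás et al. (2015) addressed this by choosing the sensitivity of the retention to total claims as the decision variable and bounding it from below; see also Zhuang et al. (2016). They allowed both parties to be ambiguity averse, and they studied bang-bang solutions, whose sensitivity always equals one of its bounds.

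Claims are verified line by line, however, and verification is more costly on some lines than on others. Each line then needs its own floor. A treaty on total claims must apply the highest floor to the whole portfolio, so the reduction to one variable loses its justification. Our objective is to find what survives of it.

The closest results do not answer this question. Blier-Wong and Lauzier (2026) extend comonotone improvement to constraints that are stable under convex-order reductions, and show by example that constraints on individual losses can destroy it. The robust linear programs of Bernard et al. (2026) admit only functions of the total. Acciaio et al. (2025) and Shyamalkumar and Wang (2026) solve multi-line problems with line-specific loadings, but without sensitivity floors. Cohen (2002) discusses the practical drawbacks of aggregate deductibles. For independent log-concave lines with *equal* floors, the monotonicity theorem of Efron (1965) allows one to condition on total claims. With unequal floors that operation may violate the constraints.

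We show that efficient treaties equalize the marginal retentions as far as the floors permit:
$$\partial_i r(x)=\max\{H_i,\eta(x)\},\qquad i=1,\dots,d. \tag{1}$$
Thus mutuality holds among the lines whose floors do not bind, and the lines reach their floors in a fixed order. The result needs the density condition (2) below, law invariant convex preferences that are continuous on $L^1$, and the absence of ties between the two parties. It needs no differentiability of the preferences.

Section 2 sets up the problem. Section 3 proves a preference-free improvement theorem (Theorem 2) by a discrete maximum principle. Section 4 studies the multiplier of an optimal treaty. Section 5 proves (1) (Theorem 7), extends Wilson's formula, and solves an example. Section 6 proves the converse (Theorem 9), and Section 7 concludes.

## 2. The multi-line reinsurance problem

### 2.1. The claims and the set of priors

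Let $d\ge2$ and $\Omega=\prod_{i=1}^d(0,M_i)$, with $0<M_i\le\infty$. A point $x\in\Omega$ lists the line losses. We write $|y|$ for the sum of the coordinates of a nonnegative vector $y$, and $S(x)=|x|$. Symbols such as $x_{\le l}$ and $\Omega_{>l}$ refer to the indicated coordinates.

The reference probability $P$, with expectation $E$, has a positive, locally Lipschitz density $f$ satisfying
$$\int_\Omega (Sf+\|\nabla f\|)\,dx<\infty .$$
Our structural condition is
$$f(x)=\psi(S(x))\prod_{i=1}^d f_i(x_i),\qquad\text{with every } f_i \text{ positive and log-concave}. \tag{2}$$
Independent log-concave lines correspond to constant $\psi$. No shape restriction is placed on $\psi$, so the lines may be dependent and the total may be multimodal or heavy tailed. For example, (2) includes the multivariate Pareto density proportional to $(1+S)^{-a-d}$, $a>1$.

Following Balbás et al. (2015), ambiguity may be described by the priors whose densities with respect to $P$ lie in
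$$\{z:\ 0\le z\le R(S),\ E z=1\},$$
where $R\ge1$ is a bounded Borel function. The reinsurer may use a different function $\tilde R$.

### 2.2. The decision variable and its constraints

Fix floors $H=(H_1,\dots,H_d)\in[0,1)^d$. The insurer retains $r$ and cedes $S-r$. The feasible set is
$$F=\{r \text{ Lipschitz on }\overline\Omega:\ r(0)=0,\ H_i\le\partial_i r\le1\text{ a.e. for every } i\}.$$
If saving one unit of claims on line $i$ costs the insurer $H_i$, the lower bound makes that effort worthwhile. We also use the larger set
$$F^+=\{r\text{ continuous on }\overline\Omega:\ 0\le r\le S,\ r-H\cdot x\text{ nondecreasing}\}.$$

**Definition 1.** A treaty $r\in F$ is *ordered* if
$$\partial_i r-\partial_j r\le(H_i-H_j)^+\quad\text{a.e., for all } i,j. \tag{3}$$
It is *water-filling* if (1) holds a.e. for some measurable function $\eta$. □

Every water-filling treaty is ordered. For $H_i\le H_j$, condition (3) says that $0\le\partial_jr-\partial_ir\le H_j-H_i$. In particular, lines with the same floor enter an ordered treaty only through their sum.

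### 2.3. The risk function and the premium principle

Retained and ceded losses are evaluated by convex continuous functionals $\rho,\Upsilon:L^1(P)\to\mathbb R$. Their subgradients belong to $L^\infty(P)$. A law invariant functional of this kind is monotone for the convex order $\le_{cx}$ (see Bellini et al., 2021).

The main example is the robust Conditional Value at Risk at level $\mu\in[0,1)$, the largest CVaR over the set of priors. By Theorem 2 of Balbás et al. (2015) and the duality of Rockafellar and Uryasev (2000), it equals
$$C_{R,\mu}(Y)=\max\Big\{E[zY]:0\le z\le\frac{R(S)}{1-\mu},\ Ez=1\Big\}
=\inf_{v\in\mathbb R}\Big\{v+\frac{E[R(S)(Y-v)^+]}{1-\mu}\Big\}. \tag{4}$$
The model in Section 5 of that paper has $w,\alpha,\beta\ge0$ and
$$\rho=C_{R,\mu}+wC_{R,0},\qquad \Upsilon=(1+w)\big(\alpha E+\beta C_{\tilde R,\tilde\mu}\big). \tag{5}$$

**Definition 2.** A number $\lambda$ is a *flat price* of $\rho$ if there are $Y\in L^1(P)$ and $\zeta\in\partial\rho(Y)$ such that $Y$ is not almost surely constant on the event $\{\zeta=\lambda\}$. The functionals $\rho$ and $\Upsilon$ have *no tie* if they have no common flat price. □

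**Remark 1.** If $\rho(Y)=E\Phi(Y)$ with $\Phi$ Lipschitz and strictly convex, then $\rho$ has no flat price.

Next let $\rho(Y)=\int_0^1\sigma(p)F_Y^{-1}(p)\,dp$, with $\sigma$ bounded and nondecreasing. Then every flat price is a value that $\sigma$ takes on an interval. Indeed, for $\zeta\in\partial\rho(Y)$, the function $\int_p^1F_\zeta^{-1}$ lies below the concave function $\int_p^1\sigma$, and touches it at $p=P(Y\le t)$ for almost every $t$. If such a level $t$ splits the event $\{\zeta=\lambda\}$, the lower function is affine near the contact point. This forces $\sigma=\lambda$ there.

Hence, for constant $R$ and $\tilde R$, the functionals (5) are law invariant, and they have no tie whenever the sets
$$\Big\{0,\ wR,\ wR+\frac R{1-\mu}\Big\}\quad\text{and}\quad\Big\{(1+w)\alpha,\ (1+w)\Big(\alpha+\frac{\beta\tilde R}{1-\tilde\mu}\Big)\Big\}$$
are disjoint. □

### 2.4. The global problem

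The optimal reinsurance problem is
$$\min_{r\in F}\ \rho(r)+\Upsilon(S-r). \tag{6}$$
By the Arzelà–Ascoli theorem and dominated convergence, $F$ is compact in $L^1(P)$. Therefore (6) has a solution.

## 3. Improvement by ordered treaties

We begin on a finite rectangular grid $\Lambda\subset\Omega$, with the same mesh in every direction and probabilities proportional to $f$. After a change of monetary unit the mesh is 1. For $K\in\{1,\infty\}$, let $F_K$ be the set of functions on $\Lambda$ with
$$0\le r\le S,\qquad H_l\le r(x+e_l)-r(x)\le K$$
on every edge. A grid function is ordered if $r(x+e_i)-r(x+e_j)\le(H_i-H_j)^+$ on every square of the grid.

As in Landsberger and Meilijson (1994), we improve an allocation by transfers between states. As in Carlier et al. (2012), we select an improvement by minimizing a strictly convex function. The difficulty here is to make the transfers respect the floors.

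**Lemma 1.** *Assume (2).*

*a) For every $r_0\in F_\infty$ there is an ordered $r\in F_1$ with $r\le_{cx}r_0$ and $S-r\le_{cx}S-r_0$.*

*b) If $r_0\in F_1$, then $r$ can be chosen with $r\le_{cx}r_0$ conditionally on $S$.*

*Proof.* Suppose that $r(y)>r(y')$ and $(S-r)(y)<(S-r)(y')$. A *transfer* of size $t$ from $y$ to $y'$ lowers $r(y)$ by $t/f(y)$ and raises $r(y')$ by $t/f(y')$. For small $t>0$ it preserves $0\le r\le S$, reduces both shares in convex order, and strictly reduces the second moment of $r$. If $S(y)=S(y')$, the reductions also hold conditionally on $S$. Finitely many sufficiently small transfers can be performed in succession.

Take $K=\infty$ in a) and $K=1$ in b). The elements of $F_K$ that improve on $r_0$ in the required sense form a nonempty compact set. Let $r$ minimize the second moment on this set.

Suppose that $r$ is not ordered. For some $i\ne j$, the function
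$$\Delta(x)=r(x+e_i)-r(x+e_j)$$
has a maximum larger than $(H_i-H_j)^+$. Let $T$ be the set of its maximizers. The ratios $\gamma_l(t)=f_l(t+1)/f_l(t)$ are nonincreasing. Define
$$\delta^-(x+e_i)=\gamma_j(x_j),\qquad\delta^+(x+e_j)=\gamma_i(x_i),\qquad x\in T,$$
and let both functions vanish elsewhere. By (2),
$$f(x+e_i)\,\delta^-(x+e_i)=f(x+e_j)\,\delta^+(x+e_j).$$
Thus $r+\varepsilon(\delta^+-\delta^-)$ results from transfers between states with equal totals. We obtain a contradiction if it satisfies the edge constraints for small $\varepsilon>0$.

Call an edge in direction $l$ *low* if the increment of $r$ on it is $H_l$, and *high* if that increment is $K$. It suffices to check that $\delta^+$ and $-\delta^-$ do not decrease along low edges and do not increase along high edges.

In the $(i,j)$-square at $x\in T$, the increment on each $i$-edge exceeds that on a matching $j$-edge by $\Delta(x)$. So its $i$-edges are not low and its $j$-edges are not high. Since $\delta^\pm\ge0$, only four cases need attention. In each, moving $x$ by the indicated step cannot decrease $\Delta$, so the new point also lies in $T$.

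1. A low $l$-edge ends at $x+e_i$. Then $l\ne i$ and $x-e_l\in T$. Since $\gamma_j$ is nonincreasing, $\delta^-$ does not increase along the edge.
2. A high $l$-edge starts at $x+e_i$. Then $l\ne j$ and $x+e_l\in T$, so $\delta^-$ is constant along the edge.
3. A low $l$-edge starts at $x+e_j$. Then $l\ne i$ and $x+e_l\in T$, so $\delta^+$ is constant along the edge.
4. A high $l$-edge ends at $x+e_j$. Then $l\ne j$ and $x-e_l\in T$. Since $\gamma_i$ is nonincreasing, $\delta^+$ does not increase along the edge.

Hence $r$ is ordered, and b) is proved.

For a) it remains to exclude $r(x+e_i)-r(x)>1$. In that case, for $l\neq i$, the ordering gives
$$r(x+e_l)-r(x)>1-(H_i-H_l)^+\ge H_l,$$
$$r(x+e_i)-r(x+e_i-e_l)>1-(H_i-H_l)^+\ge H_l,$$
whenever these edges exist. So no low edge starts at $x$ or ends at $x+e_i$. A small transfer from $x+e_i$ to $x$ then stays in $F_\infty$, contradicting the choice of $r$. □

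**Theorem 2.** *Assume (2).*

*a) For every $r_0\in F^+$ there is an ordered $r\in F$ with $r\le_{cx}r_0$ and $S-r\le_{cx}S-r_0$.*

*b) If $r_0\in F$, then $r$ can be chosen so that both relations hold conditionally on $S$.*

*Proof.* Exhaust $\Omega$ by compact boxes with dyadic vertices. On them choose grids $\Lambda_m$ with mesh tending to zero, and probabilities $P_m$ proportional to $f$. If the meshes are small enough, Riemann approximation gives $P_m\to P$ weakly and $\int S\,dP_m\to ES$.

Apply Lemma 1 to the restriction of $r_0$ to $\Lambda_m$, and extend the resulting $r_m$ by multilinear interpolation. Its $l$-th partial derivative lies in $[H_l,1]$, and $0\le r_m\le S$. A subsequence therefore converges locally uniformly to some $r\in F$. Adding the grid inequalities along diagonals and taking limits gives
$$r(x+te_i)-r(x+te_j)\le t(H_i-H_j)^+,\qquad t\ge0,$$
so $r$ is ordered.

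Let $\phi$ be Lipschitz and convex. The functions $\phi(r_m)$ and $\phi(S-r_m)$ converge locally uniformly and are bounded by a fixed multiple of $1+S$. Their integrals against $P_m$ therefore converge, as do those for $r_0$. This proves a).

In case b), the same limit gives $E[\chi(S)\phi(r)]\le E[\chi(S)\phi(r_0)]$ for all bounded continuous $\chi\ge0$. Hence $E[\phi(r)\mid S]\le E[\phi(r_0)\mid S]$. Countably many such $\phi$ determine the convex order. The conditional relation for the ceded loss follows by reflection. □

**Corollary 3.** *Assume (2). Problem (6) has an ordered solution in each of the following cases:*

*a) $\rho$ and $\Upsilon$ are law invariant. In this case every solution of (6) is also optimal in $F^+$.*

*b) $\rho$ and $\Upsilon$ are given by (5), with arbitrary bounded Borel $R,\tilde R\ge1$.*

*Proof.* Case a) follows from Theorem 2a). Case b) follows from Theorem 2b) and (4). □

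**Remark 2.** In both cases, the number of variables needed for an optimal treaty is at most the number of distinct floors. With a common floor, this justifies the restriction to total claims made by Balbás et al. (2015). That special case also follows from Efron (1965). □

## 4. Dual approach

Condition (3) confines $\nabla r$ to a polytope, whereas (1) confines it to a polygonal curve. To obtain this stronger conclusion we study the multiplier of the problem.

Throughout this section (2) holds, $\rho$ and $\Upsilon$ are law invariant, and $r$ is an ordered solution of (6). We label the lines so that $H_1\le\dots\le H_d$ and assume $H_d>0$. Put $u=r-H\cdot x$. Then
$$\partial_1r\le\dots\le\partial_dr,\qquad \partial_1u\ge\dots\ge\partial_du\ge0\quad\text{a.e.} \tag{7}$$

Write $x\preceq x'$ if $|x_{\le l}|\le|x'_{\le l}|$ for every $l$. Summation by parts in (7) shows that $u$ is nondecreasing for $\preceq$. If $x\preceq y\preceq x'$ in $\Omega$, we therefore have $u(x+t)\le u(y+t)\le u(x'+t)$ for all small vectors $t$. This gives the following fact.

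> **Sandwich property.** Let $x\preceq x'$ in $\Omega$ and $u(x)=u(x')$, with $u$ differentiable at both points. Then $u$ is differentiable, with the same value and gradient, at every $y\in\Omega$ such that $x\preceq y\preceq x'$.

We use the following form of a theorem of Strassen (1965). If finite measures $\nu_-,\nu_+$ on $\overline\Omega$ satisfy $\int v\,d\nu_-\le\int v\,d\nu_+$ for all bounded continuous nondecreasing $v$, then they are the marginals of a measure concentrated on $\{(x,x'):x\le x'\}$. This coupling plays the role that sweeping plays in Rochet and Choné (1998).

**Lemma 4.** *There are $\zeta_1\in\partial\rho(r)$, $\zeta_2\in\partial\Upsilon(S-r)$ and a bounded $\zeta_3\ge0$ vanishing on $\{r<S\}$ such that*
$$n=\zeta_1-\zeta_2+\zeta_3$$
*has the following properties. First, $En\ge0$. Second, the measures $n^-P+(En)\delta_0$ and $n^+P$ are the marginals of a measure $\pi$ concentrated on*
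$$\{(x,x'):\ x\le x',\ u(x)=u(x')\}.$$

*Proof.* Let $\mathcal K$ be the cone of integrable, continuous, nonnegative, nondecreasing functions on $\overline\Omega$. For $v\in\mathcal K$ put $Y=H\cdot x+v$. Then $\min\{Y,S\}\in F^+$.

The functionals $\rho$ and $\Upsilon$ are locally Lipschitz. By Corollary 3a), for large $L$ the function $u$ is a local minimizer on $\mathcal K$ of
$$v\longmapsto\rho(Y)+\Upsilon(S-Y)+L\,E(Y-S)^+ .$$
By convexity it is a global minimizer. The subdifferential sum rule gives $\zeta_1,\zeta_2,\zeta_3$ as stated, with $E[n(v-u)]\ge0$ on $\mathcal K$. Since $\mathcal K$ is a cone, $E[nu]=0$ and $E[nv]\ge0$ on $\mathcal K$.

In particular $En\ge0$, and $E[n(v-v(0))]\ge0$ for all bounded continuous nondecreasing $v$. Strassen's theorem gives a coupling $\pi$ with $x\le x'$. Finally,
$$\int\big(u(x')-u(x)\big)\,d\pi=E[nu]=0,$$
and the integrand is nonnegative. □

For $1\le l\le d$, define
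$$A_l=\{(y,c)\in\Omega_{<l}\times\mathbb R:\ u(y,\cdot)=c\text{ on a nonempty open subset of }\Omega_{\ge l}\},$$
$$Z_l=\{x\in\Omega:\ (x_{<l},u(x))\in A_l\}.$$
For $l=1$ the variable $y$ is absent. Using boxes with rational vertices, one sees that $A_l$ is Borel and contains only countably many values $c$ for each $y$. The derivative of a Lipschitz function vanishes a.e. on each level set, so
$$\partial_lu=0\quad\text{a.e. on } Z_l. \tag{8}$$

**Lemma 5.** *a) Let $\varphi\in L^1(P)$ be a Borel function of $(x_{\le l},u,\nabla u)$ that vanishes a.e. on $Z_l$. Then $E[n\varphi]=0$.*

*b) We have $n=0$ a.e. outside $Z_d$.*

*Proof.* Consider $x\le x'$ in $\Omega$ with $u(x)=u(x')$ and $x_{\le l}\ne x'_{\le l}$. Then $|x_{\le j}|<|x'_{\le j}|$ for every $j\ge l$. For all small $t\ge0$ supported on the coordinates $l,\dots,d$, both $x+t$ and $x'-t$ lie between $x$ and $x'$ for $\preceq$. Thus $x,x'\in Z_l$. For a pair $(0,x')$, the function $u$ vanishes on the box $[0,x']$, so $x'\in Z_l$.

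Set $\varphi(0)=0$. The marginals of $\pi$ are absolutely continuous on $\Omega$. Hence, for $\pi$-almost every pair, either $\varphi(x)=\varphi(x')=0$, or $x_{\le l}=x'_{\le l}$. In the latter case the sandwich property gives $\varphi(x)=\varphi(x')$. Integrating $\varphi(x')-\varphi(x)$ proves a).

The two marginals are mutually singular, so $x\ne x'$ for $\pi$-almost every pair. The first paragraph, with $l=d$, proves b). □

We next choose a convenient version of $n$. Law invariance gives $E[\zeta_1Y]\le E[\zeta_1r]$ whenever $Y$ has the law of $r$. Consequently $\zeta_1$ and $r$ are comonotone, since otherwise exchanging the values of $r$ between two suitable events of equal probability would increase the expectation. The same holds for $\zeta_2$ and $S-r$. Since $\zeta_3$ vanishes where $S-r>0$, there are bounded nondecreasing functions $g_1,g_2$ on $\mathbb R$ with
$$g_1(r-)\le\zeta_1\le g_1(r+),\qquad g_2((S-r)-)\le\zeta_2-\zeta_3\le g_2((S-r)+).$$
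Let $N(a,s)$ be the element of least absolute value in the interval
$$\big[\,g_1(a-)-g_2((s-a)+),\ \ g_1(a+)-g_2((s-a)-)\,\big].$$
We claim that
$$n=N(r,S)\quad\text{a.e.} \tag{9}$$
The value $n$ lies in the interval, so (9) is clear where $n=0$. Where $n\ne0$, Lemma 5b) and (8) give $\partial_dr=H_d\in(0,1)$ a.e. There $r$ and $S-r$ avoid a.e. the countably many jumps of $g_1$ and $g_2$, and the interval is a single point.

From now on $n$ is defined everywhere by (9). The function $N$ is nondecreasing in $a$. By semicontinuity of the one-sided limits, the sets $\{n>0\}$ and $\{n<0\}$ are open.

Both $r$ and $S-r$ are nondecreasing, so the variation of $n$ along lines parallel to $e_l$ is uniformly bounded. Our assumptions on $f$ make $\sup_{x_l}f$ integrable in the remaining coordinates. Hence the distributional derivative
$$D_l(nf)=f\,D_ln+n\,\partial_lf\,dx \tag{10}$$
is a sum of two finite signed measures on $\Omega$.

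**Lemma 6.** *If $C\subset\Omega\setminus Z_l$ is measurable with respect to $(x_{\le l},u)$, then $D_l(nf)(C)=0$.*

*Proof.* Take $\chi\in C^1_c(0,M_l)$ and $\xi\in C_c^1(\Omega_{<l}\times\mathbb R)$, and write $\xi_c$ for the derivative of $\xi$ in its last argument. Integration by parts along lines in direction $e_l$ gives
$$\int\chi(x_l)\,\xi(x_{<l},u)\,dD_l(nf)
=-E[n\,\chi'(x_l)\,\xi(x_{<l},u)]-E[n\,\chi(x_l)\,\xi_c(x_{<l},u)\,\partial_lu].$$
The last term vanishes by (8) and Lemma 5a).

The remaining identity contains no derivative of $\xi$. Both sides integrate $\xi$ against finite signed measures, so it holds for every bounded Borel $\xi$. If $\xi$ vanishes on $A_l$, its right side is zero by Lemma 5a).

Therefore the restriction of $D_l(nf)$ to $\Omega\setminus Z_l$ annihilates all products $\chi(x_l)\xi(x_{<l},u)$. Its image under $x\mapsto(x_{\le l},u(x))$ is the zero measure. □

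## 5. On the existence of water-filling solutions

**Theorem 7.** *Assume (2). Let $\rho$ and $\Upsilon$ be law invariant, convex and continuous on $L^1(P)$, with no tie. Then, for every $H\in[0,1)^d$, Problem (6) has a water-filling solution. In fact every ordered solution is water-filling.*

*Proof.* An ordered solution $r$ exists by Corollary 3. Sort the floors increasingly. If $H_d=0$, all partial derivatives of $r$ agree and the result follows. Otherwise Section 4 applies.

Fix $k\in\{2,\dots,d\}$ and put
$$e=e_k-e_{k-1},\qquad C=\Omega\setminus(Z_{k-1}\cup Z_k),$$
$$B=\{x\in C:\ r\text{ is differentiable at }x,\ \partial_er(x)>0\}.$$
We prove that $B$ is null.

*Step 1. The measure $D_en$ vanishes on $C$.* Along lines in direction $e$, the total $S$ is constant and $r$ is nondecreasing. By (9), $D_en\ge0$.

The set $C$ is measurable with respect to $(x_{\le k-1},u)$. Apply Lemma 6 with $l=k$ and $l=k-1$, and subtract. By (2) and (10),
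$$0=\int_Cf\,dD_en+E\Big[n\,\mathbf 1_C\Big(\frac{f_k'}{f_k}(x_k)-\frac{f_{k-1}'}{f_{k-1}}(x_{k-1})\Big)\Big].$$
The factor $\psi$ has cancelled. The difference in parentheses equals $\partial_ef/f$ and is $P$-integrable, so the expectation vanishes by Lemma 5a) with $l=k$. Thus
$$D_en(C)=0. \tag{11}$$

*Step 2. We have $n\ne0$ a.e. on $B$.* Since $\partial_er>0$ on $B$, each level set of $r$ or $S-r$ meets $B$ in a null set. After a null set is removed from $B_0=B\cap\{n=0\}$, we therefore have
$$\zeta_1=g_1(r)=g_2(S-r)=\zeta_2\quad\text{on }B_0.$$
By Fubini's theorem, almost every point of $B_0$ shares its $e$-line with another point of $B_0$. The two points have different values of $r$. Along the line, $g_1(r)$ is nondecreasing and $g_2(S-r)$ is nonincreasing. Their common value is therefore the same at both points, and $g_1$ takes this value on a nondegenerate interval.

There are only countably many such values. If $B_0$ had positive measure, we would have $\zeta_1=\zeta_2=\lambda$ on a subset of positive measure, for some $\lambda$. Neither $r$ nor $S-r$ is almost surely constant on that subset, so $\lambda$ would be a common flat price.

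*Step 3. If $B$ is not null, it contains a product set on whose fibres $n$ changes sign.* Suppose that $B$ has positive measure. By Step 2, $\pi$ gives positive mass to the pairs with a member in $B$. The proof of Lemma 5 and the sandwich property show that almost every such pair satisfies
$$x,x'\in B,\qquad x_{\le k}=x'_{\le k},\qquad n(x)<0<n(x').$$
Let $j$ be the largest index with $x_{\le j}=x'_{\le j}$, so that $k\le j<d$, and put $y=x_{\le j}$. The set
$$\{z\in\Omega_{>j}:\ x\preceq(y,z)\preceq x'\}$$
is convex, and its interior contains the open segment from $x_{>j}$ to $x'_{>j}$. Hence it contains a bounded open convex polytope $O$ with rational vertices such that
$$u(y,\cdot)\text{ is constant on }O,\quad\{y\}\times O\subset B,\quad n(y,\cdot)\text{ takes both signs on }O. \tag{12}$$
Here we used the sandwich property and the openness of $\{n>0\}$ and $\{n<0\}$.

For fixed $j$ and $O$, let $U$ be the set of $y\in\Omega_{\le j}$ satisfying (12). It is Borel, because those same two facts allow (12) to be tested at rational points of $O$. There are countably many choices of $(j,O)$, and the marginals of $\pi$ are absolutely continuous on $\Omega$. So one of the sets $U$ has positive Lebesgue measure.

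*Step 4. This product set contradicts (11).* For $z\in O$ write
$$\ell_1(z)=H_{>j}\cdot z,\qquad \ell_2(z)=|z|-\ell_1(z).$$
Both linear forms are nonzero, since $0<H_d<1$. Fix $z_0\in O$ and put $b(y)=r(y,z_0)-\ell_1(z_0)$. Then
$$r(y,z)=b(y)+\ell_1(z)\ \text{ on }U\times O,\qquad\partial_eb>0\ \text{ on }U.$$

Take a line $L$ in $\Omega_{\le j}$, parallel to $e$, that meets $U$ in positive length. Let $s$ be the constant value of $|y|$ on $L$. The function $b$ is Lipschitz and nondecreasing on $L$, so $I=b(U\cap L)$ has positive length. Define the nondecreasing functions
$$N_z(a)=N\big(a+\ell_1(z),\,s+|z|\big),\qquad z\in O.$$
On $L$, the continuous nondecreasing function $r(\cdot,z)-\ell_1(z)$ takes each value in $I$ exactly once, at a point of $U$. Consequently, the Stieltjes measure of $n(\cdot,z)$ on $L$ assigns to $U\cap L$ the mass $dN_z(I)$.

The image of Lebesgue measure on $O$ under $\ell_i$ has a bounded density $\omega_i$, positive on the open interval $\ell_i(O)$. Moreover,
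$$\int_ON_z(a)\,dz=\int g_1(a+t)\,\omega_1(t)\,dt-\int g_2(s-a+t)\,\omega_2(t)\,dt.$$
Thus the measure $\int_OdN_z\,dz$ has the density
$$q(a)=\int\omega_1(t-a)\,dg_1(t)+\int\omega_2(t+a-s)\,dg_2(t).$$
Suppose that $q(b(y))=0$ for some $y\in U\cap L$. Then $g_1$ is constant on the open interval $r(y,O)$, and $g_2$ is constant on $(S-r)(y,O)$. So $n(y,\cdot)$ is constant on $O$, contrary to (12).

Hence $q>0$ on $I$, and $\int_OdN_z(I)\,dz>0$. Integrating over the lines $L$ gives $D_en(U\times O)>0$. Since $U\times O\subset C$, this contradicts (11). Therefore $B$ is null, that is,
$$\partial_kr=\partial_{k-1}r\quad\text{a.e. outside }Z_{k-1}\cup Z_k. \tag{13}$$

*Step 5. Conclusion.* Set $\eta=\partial_1r$ and work outside a null set. If $\partial_iu>0$, then (7) gives $\partial_lu>0$ for all $l\le i$. By (8) the point lies outside $Z_1,\dots,Z_i$, and (13) gives $\partial_ir=\eta>H_i$. If $\partial_iu=0$, then $\partial_ir=H_i\ge\eta$ by (7). This is (1). □

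For smooth preferences the common level $\eta$ can be identified wherever it differs from the floors.

**Corollary 8.** *Let the lines be independent and log-concave, with $H_1\le\dots\le H_d$ and $H_d>0$. Put $H_{d+1}=\infty$. Let $\rho=E\Phi$ and $\Upsilon=E\Psi$, where $\Phi,\Psi\in C^2(\mathbb R)$ have bounded first and second derivatives, $\Phi'',\Psi''>0$ and $\Phi'(0)=\Psi'(0)$. The unique solution $r$ of (6) is water-filling. With $u=r-H\cdot x$ and $\eta=\partial_1r$, we have*
$$\eta=\frac{E[\Psi''(S-r)\mid x_{\le l},u]}{E[\Phi''(r)+\Psi''(S-r)\mid x_{\le l},u]}\quad\text{a.e. on }\{H_l<\eta<H_{l+1}\}. \tag{14}$$

*Proof.* Strict convexity gives uniqueness and the absence of ties. On $\{r=S\}$ we have $n\ge\Phi'(S)-\Psi'(0)>0$, while $\partial_du=1-H_d>0$ a.e. Lemma 5b) and (8) show that this set is null. Hence $n=\Phi'(r)-\Psi'(S-r)$ is Lipschitz.

By independence, $\partial_lf/f$ depends only on $x_l$. Lemmas 5a) and 6 therefore give
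$$E\big[(\Phi''(r)+\Psi''(S-r))\,\partial_lr-\Psi''(S-r)\ \big|\ x_{\le l},u\big]=0\quad\text{outside }Z_l.$$
For $l=d$ this is (14).

For $l<d$, (8) and (13) place $\{H_l<\eta<H_{l+1}\}$ inside $Z_{l+1}\setminus Z_l$, up to a null set. On $Z_{l+1}$, the derivative $\partial_lr$ is a.e. a function of $(x_{\le l},u)$. To see this, enumerate the rational boxes in $\Omega_{>l}$, and let $z$ be the centre of the first box on which $u(x_{\le l},\cdot)=u(x)$. Then $\partial_lu(x)=\partial_l[u(\cdot,z)](x_{\le l})$ a.e., because Lipschitz functions have equal gradients a.e. where they coincide. We may thus take $\partial_lr=\eta$ out of the conditional expectation. □

For $l=d$, (14) is the formula of Wilson (1968). When some floors bind, the two curvatures are averaged over the states that have the same losses on the unconstrained lines and the same retention in excess of the floors.

**Remark 3 (an optimum that is not bang-bang).** Take two independent lines, the first log-concave and the second exponential. Let $H_1=0$ and $H_2=h\in(0,1)$. Let $\rho=C_{R,\mu}$ with constant $R$, and $\Upsilon=(1+\theta)E$, where
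$$1<1+\theta<\kappa:=R/(1-\mu).$$
Choose $D$ with $P(S>D)=1/(1+\theta)$. We claim that it is optimal to cede
$$S-r=(1-h)(S-D)^++h(x_1-D)^+. \tag{15}$$
This combines a coinsured aggregate stop-loss with an excess-of-loss cover on the first line.

On $\{S>D\}$ we have $r=D+hW$, where $W=x_2-(D-x_1)^+$. Given $x_1$ and $S>D$, the variable $W$ has the law of $x_2$. Choose $t$ with $P(x_2>t)=(1+\theta)/\kappa$. Then $\zeta=\kappa\mathbf 1_{\{W>t\}}$ has mean one and attains the maximum in (4) for $r$. For any $r'\in F$, the excess of its cost over that of $r$ is therefore at least
$$(1+\theta)E\big[(S-r')\mathbf 1_{\{S\le D\}}\big]+E\big[(\zeta-1-\theta)(r'-r)\mathbf 1_{\{S>D\}}\big].$$
The first term is nonnegative. Given $x_1$ and $S>D$, both factors in the second term are nondecreasing in $x_2$, and the first factor has mean zero. So that term is nonnegative too.

Equality forces $r'=S$ on $\{S\le D\}$, and forces $r'-r$ to be constant in $x_2$ on $\{S>D\}$. By continuity, every optimal treaty agrees with (15) on $\{x_1<D\}$. Hence it has $\partial_1r=h\in(0,1)$ on $\{x_1<D<S\}$.

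No optimal treaty is bang-bang, although with one line this objective is linear in the sensitivity and has a bang-bang solution. In (15) the level $\eta$ takes the values $1$, $h$ and $0$. Moral hazard on the second line thus produces coinsurance on the first, which has no floor of its own. □

## 6. Necessity of the condition on the claims

For three or more lines, condition (2) cannot be weakened within the class of smooth positive densities. Related conditions for Efron's property in two dimensions are studied by Saumard and Wellner (2018).

**Theorem 9.** *Let $d\ge3$, and let $f\in C^3(\Omega)$ satisfy the positivity and integrability assumptions of Section 2.1. The following are equivalent.*

*a) Condition (2) holds.*

*b) For every $H\in[0,1)^d$ and every $r_0\in F$, there is an ordered $r\in F$ with $r\le_{cx}r_0$ and $S-r\le_{cx}S-r_0$.*

*c) For every $H\in[0,1)^d$ and all $\rho,\Upsilon$ as in Theorem 7, Problem (6) has a water-filling solution.*

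*Proof.* Theorems 2 and 7 show that a) implies b) and c). Either of these implies that (6) has an ordered solution whenever $\rho=E\Phi$ and $\Upsilon=E\Psi$, with $\Phi,\Psi$ Lipschitz and strictly convex. We deduce a) from this property.

Take $H_d=1/2$ and all other floors zero. Work in the Hilbert space with norm $\|v\|^2=E[v^2/(1+S^2)]$. Let $\mathcal V$ consist of the $[0,1]$-valued functions that are nondecreasing in $x_d$. Let $\mathcal V_0\subset\mathcal V$ consist of those satisfying
$$\partial_1v=\dots=\partial_{d-1}v\le\partial_dv \tag{16}$$
in the sense of distributions. Both sets are closed and convex. We first show that
$$\operatorname{dist}(b(S),\mathcal V_0)=\operatorname{dist}(b(S),\mathcal V) \tag{17}$$
for every Borel $b:\mathbb R\to[0,1]$. By approximation, we may take $b$ smooth with compact support.

For small $\varepsilon>0$, put $a_\varepsilon(s)=s/2+\varepsilon b(s)$. Define Lipschitz strictly convex functions by
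$$\Phi_\varepsilon'(a_\varepsilon(s))=\Psi_\varepsilon'(s-a_\varepsilon(s))=\arctan s .$$
The function $G_\varepsilon(a,s)=\Phi_\varepsilon(a)+\Psi_\varepsilon(s-a)$ is minimal at $a=a_\varepsilon(s)$. Both second derivatives converge uniformly to $t\mapsto2/(1+4t^2)$. Hence, uniformly in $s\in\mathbb R$ and $v\in[0,1]$,
$$\frac{G_\varepsilon(s/2+\varepsilon v,s)-G_\varepsilon(a_\varepsilon(s),s)}{\varepsilon^2}\longrightarrow\frac{2(v-b(s))^2}{1+s^2}. \tag{18}$$

Write an ordered solution for $\Phi_\varepsilon,\Psi_\varepsilon$ as $S/2+\varepsilon v_\varepsilon$. Truncating $v_\varepsilon$ to $[0,1]$ gives an element of $\mathcal V_0$ and does not increase $G_\varepsilon$ at any point. If $v\in\mathcal V$ is Lipschitz and $v(0)=0$, then $S/2+\varepsilon v$ is feasible for small $\varepsilon$. Optimality and (18) give
$$\operatorname{dist}(b(S),\mathcal V_0)\le\|v-b(S)\|.$$
Such functions $v$ are dense in $\mathcal V$, by mollification followed by a cutoff near $x_{<d}=0$. This proves (17). It follows that the projection of $b(S)$ on $\mathcal V$ satisfies (16).

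Now choose
$$b=\mathbf 1_{(s-\delta,s)}+\mathbf 1_{(s+\delta,\infty)}.$$
For each $y=x_{<d}$, the projection on $\mathcal V$ is a one-dimensional isotonic regression in $x_d$, with weight $\tilde f=f/(1+S^2)$. If $(y,s-|y|)\in\Omega$ and $\delta$ is small, the data take the successive values $0,1,0,1$. The regression replaces the two middle pieces by their weighted mean
$$m_\delta(y)=\frac{\int_{-\delta}^0\tilde f(y,s-|y|+t)\,dt}{\int_{-\delta}^{\delta}\tilde f(y,s-|y|+t)\,dt}
=\frac12-\frac\delta4\,\partial_d\log\tilde f(y,s-|y|)+o(\delta).$$
The expansion is locally uniform in $y$. By (16), the partial derivatives of $m_\delta$ are equal and nonpositive.

Put $V=\log f$ and let $\delta\to0$. The factor $1+S^2$ contributes a term independent of $y$. We conclude that $V_{id}-V_{dd}$ is nonnegative and is the same for all $i<d$. Any line can play the role of line $d$, so
$$V_{il}=V_{jl}\ge V_{ll}\qquad\text{for distinct } i,j,l.$$

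Since $d\ge3$, all off-diagonal entries of the Hessian of $V$ equal one function $q$. For distinct $i,j,l$,
$$\partial_iq=\partial_iV_{jl}=\partial_jV_{il}=\partial_jq.$$
Thus $q=Q''(S)$ for some function $Q$. The Hessian of $V-Q(S)$ is diagonal with nonpositive entries, so $V-Q(S)$ is a sum of concave functions of the separate coordinates. This is (2). □

## 7. Conclusions

Line-specific floors can make treaties on total claims inefficient, but under (2) much of the mutuality principle remains. Every feasible treaty can be replaced by an ordered one without harming either risk-averse party. For law invariant convex preferences that are continuous on $L^1$ and have no tie, an optimal treaty has a common marginal retention on all lines whose floors do not bind. For three or more lines with a smooth positive density, each of these properties characterizes (2). The common marginal retention may lie strictly between its bounds even for the robust CVaR.

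The floors in this paper are constants. For preferences with a tie, and for ambiguity bounds that vary with total claims, we have proved only that an ordered solution exists. We do not claim the water-filling rule in those two cases.
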